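\documentclass[a4paper,reqno,10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EW}{\mathbb{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\eul}{\mathrm{e}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{Short proofs of some moment inequalities for heavy-tailed distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Buterus and Sambale characterized the non-negative random variables whose $p$-th moments are $O((\alpha-p)^{-1})$ as $p \uparrow \alpha$ in terms of truncated moments of order $\alpha$. We derive this characterization from pointwise inequalities and a truncation at a random level. We also give a short, self-contained proof of their bounds for recentered polynomial chaos in independent variables with tails $O(t^{-\alpha})$. Here, as in their work, $\alpha$ must exceed twice the highest power of a single variable. Under the same assumptions we lower the power of the logarithm in the tail bound, reaching the optimal value $d-1$ for multilinear chaos of order $d$.
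\end{abstract}

\maketitle

\section{Introduction}

A standard way of estimating the tails of a random variable $X$ is to bound the norms $\norm{X}_{L^p} := (\EW[|X|^p])^{1/p}$ and then to choose $p$ well. For sub-Gaussian variables, what matters is the growth of these norms as $p \to \infty$. For heavy-tailed variables, it is their blow-up at a finite exponent $\alpha$. The model case is the Pareto distribution $\operatorname{Par}(\alpha,b)$ with parameters $\alpha,b>0$, given by $\PP(X \ge t) = (b/t)^\alpha$ for $t \ge b$. Here $\alpha\log(X/b)$ is a standard exponential variable, so that
\begin{equation}\label{eq:pareto}
\EW[X^p] = b^p \frac{\alpha}{\alpha-p} \quad (p<\alpha), \qquad \EW[\log X] = \log b + \frac{1}{\alpha}.
\end{equation}

Moment growth of order $(\alpha-p)^{-1}$ does not force tails of order $t^{-\alpha}$. The main result of Buterus and Sambale \cite[Proposition 1]{BS23} identifies what it does mean: the truncated moments of order $\alpha$ grow at most logarithmically, for any of three kinds of truncation. Their proof reduces to $\alpha=2$, expresses fractional moments through the characteristic function, estimates the resulting trigonometric integral, and then compares the three truncations by separate computations. For $\alpha>1$, the same moment growth defines a grand Lebesgue space, and Fiorenza and Karadzhov \cite{FK04} obtained a related description in terms of decreasing rearrangements by interpolation and extrapolation theory.

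In Section 2, we prove the characterization without characteristic functions or interpolation. All three truncations lie pointwise between $\eul^{-1}x^\alpha\ind_{\{x \le r\}}$ and $r^{\alpha-p}x^p$, which settles all implications but one simultaneously. The remaining one follows by taking the truncation level $r$ to be a Pareto variable.

In Section 3, we turn to the other principal results of \cite{BS23}, the bounds for polynomial chaos in Propositions 6 and 7 there. They concern independent variables with tails $O(t^{-\alpha})$, where $\alpha$ exceeds twice the highest power of a single variable. The original proof quotes decoupling, symmetrization and contraction inequalities as well as a moment estimate for sums of variables with log-convex tails. We obtain both propositions at once from Taylor's formula and H\"older's inequality. An additional truncation, which is not needed for these proofs, then improves the logarithmic factor. None of our proofs relies on the cited literature.

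\section{Moments and tails of heavy-tailed distributions}

\subsection{Moment inequalities}

The following is \cite[Proposition 1]{BS23}, with explicit constants. Throughout, $C_\alpha$ and $C_{d,\alpha}$ stand for positive numbers which depend only on their subscripts and may change at each occurrence.

\begin{proposition}\label{prop:main}
For $\alpha>0$ and a random variable $X \ge 0$, each of the following four conditions implies the other three.
\begin{enumerate}[label=(\alph*),itemsep=3pt]
\item $\EW[X^p] \le C_1/(\alpha-p)$ for all $p \in (0,\alpha)$.
\item $\EW[X^\alpha \ind_{\{X \le r\}}] \le C_2 \log r$ for all $r \ge \eul$.
\item $\int_0^r y^{\alpha-1}\PP(X \ge y)\,\dif y \le C_3 \log r$ for all $r \ge \eul$.
\item $\EW[X^\alpha \exp(-sX)] \le C_4 \lvert\log s\rvert$ for all $s \in (0,\eul^{-1}]$.
\end{enumerate}
The constants may be chosen as follows:
\begin{align*}
\text{(a)}\Rightarrow\text{(c), (d)}&: \quad \alpha C_3 = C_4 = \eul(1+1/\alpha)C_1,\\
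\text{(c)}\Rightarrow\text{(b)}&: \quad C_2 = \alpha C_3,\\
\text{(d)}\Rightarrow\text{(b)}&: \quad C_2 = \eul C_4,\\
\text{(b)}\Rightarrow\text{(a)}&: \quad C_1 = (\alpha+1)C_2 + \alpha\PP(0<X<1).
\end{align*}
In particular, if one condition holds with a constant $C \ge 1$, then all of them hold with the constant $C_\alpha C$.
\end{proposition}

\begin{proof}
The integral in (c) equals $\EW[(X \wedge r)^\alpha]/\alpha$, and in (d) we write $s=1/r$. Given $r \ge \eul$, put $\varepsilon := \alpha/((\alpha+1)\log r)$, so that $0<\varepsilon<\alpha\wedge 1$ and $r^\varepsilon \le \eul$. Then
\begin{equation}\label{eq:sandwich}
\begin{gathered}
X^\alpha\ind_{\{X \le r\}} \le (X \wedge r)^\alpha \le r^\varepsilon X^{\alpha-\varepsilon},\\
\eul^{-1}X^\alpha\ind_{\{X \le r\}} \le X^\alpha \eul^{-X/r} \le r^\varepsilon X^{\alpha-\varepsilon},
\end{gathered}
\end{equation}
where the last inequality is $u^\varepsilon \le \max(1,u) \le \eul^u$ for $u=X/r$. Take expectations. The inequalities on the left show that each of (c) and (d) implies (b). Those on the right show that (a) implies (c) and (d), because (a) gives
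\[
r^\varepsilon\,\EW[X^{\alpha-\varepsilon}] \le \eul C_1/\varepsilon = \eul(1+1/\alpha)C_1\log r.
\]

Now assume (b), fix $p \in (0,\alpha)$, and let $R \sim \operatorname{Par}(\alpha-p,\eul)$ be independent of $X$. Then $R \ge \eul$, and $x^p \le x^\alpha\PP(R \ge x)$ for $x \ge 1$. Using (b) at the level $R$, and then \eqref{eq:pareto}, we get
\[
\EW[X^p\ind_{\{X \ge 1\}}] \le \EW[X^\alpha\ind_{\{X \le R\}}] \le C_2\,\EW[\log R] = C_2\Big(1+\frac{1}{\alpha-p}\Big).
\]
Since $\EW[X^p\ind_{\{X<1\}}] \le \PP(0<X<1)$ and $1 \le \alpha/(\alpha-p)$, this proves (a).
\end{proof}

Taking $\alpha-p$ of order $1/\log r$ is the familiar choice in Chebyshev's inequality, and it also occurs in \cite{BS23}. The saving comes from applying it directly to the truncations in \eqref{eq:sandwich}. The random level $R$ is a probabilistic variant of the integral identity used in \cite{BS23} for the implication from (b) to (a).

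In \cite{BS23}, the constants are said to agree up to factors depending on $\alpha$. This requires a normalization such as $C \ge 1$, and the proof given there also produces an additive term, namely $C_1 = C_2+\alpha\eul^\alpha$. Indeed, if $X \equiv \eta \in (0,1)$, then (b) holds with $C_2=\eta^\alpha$, whereas letting $p \to 0$ in (a) forces $C_1 \ge \alpha$. Among (b), (c) and (d), no normalization is needed. To see this, assume (b) and apply Proposition \ref{prop:main} to $X\ind_{\{X \ge 1\}}$, for which the additive term vanishes. The event $\{X<1\}$ adds at most $\EW[X^\alpha\ind_{\{X \le \eul\}}] \le C_2$ to each of $\EW[(X\wedge r)^\alpha]$ and $\EW[X^\alpha\eul^{-sX}]$.

\subsection{Examples}

As $t^\alpha\PP(X \ge t) \le \EW[(X \wedge t)^\alpha]$, condition (c) yields
\begin{equation}\label{eq:logtail}
\PP(X \ge t) \le \alpha C_3\, t^{-\alpha}\log t \qquad (t \ge \eul).
\end{equation}
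The constructions in \cite[Propositions 4 and 5]{BS23} show that the logarithm cannot be dropped, even for log-convex tails. Ostrovsky and Sirota \cite[Example 2.3]{OS11} exhibit a logarithmic gap of this kind with atoms placed along a doubly exponential sequence. Multiplying such a variable by an exponential one shows that the full logarithm is needed in the log-convex case, too. (We do not revisit the statements of \cite{BS23} on regular variation, nor its Proposition 3.)

\begin{proposition}\label{prop:example}
For every $\alpha>0$, there is a random variable $X \ge 0$ satisfying (a)--(d) such that $t \mapsto \PP(X \ge t)$ is log-convex on $[0,\infty)$ and
\[
\limsup_{t \to \infty}\frac{t^\alpha\PP(X \ge t)}{\log t} > 0.
\]
\end{proposition}

\begin{proof}
Let $t_n := \exp(2^n)$ and $\PP(Y=t_n) := c\,2^n t_n^{-\alpha}$ for $n \ge 0$, with a normalizing constant $c$. Summing a geometric series, we see that $Y$ satisfies (b) with $C_2=2c$, and hence (a). Put $X := \xi Y$ with an independent standard exponential variable $\xi$. Since $\EW[\xi^p] \le 1+\EW[\xi^\alpha]$ for $0<p<\alpha$, the variable $X$ satisfies (a) as well. Its tail $\PP(X \ge t) = \EW[\eul^{-t/Y}]$ is log-convex by H\"older's inequality, and
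\[
\PP(X \ge t_n) \ge \PP(\xi \ge 1)\,\PP(Y=t_n) = c\,\eul^{-1}t_n^{-\alpha}\log t_n. \qedhere
\]
\end{proof}

\section{Tail inequalities for polynomial chaos}

\subsection{Results}

Besides the decoupling argument of \cite{BS23}, there are two established routes to $L^p$ bounds for polynomials in independent variables with few moments. One iterates a moment inequality for martingales, as Ostrovsky and Sirota \cite{OS11} do in the heavy-tailed setting. The other goes through hypercontractivity and rests on the two-point inequality for Rademacher variables, cf.\ \cite{MOO10}. Since $p$ stays below $\alpha$, the dependence of the constants on $p$ is unimportant here, and a crude Taylor estimate can replace either ingredient.

Let $X=(X_1,\ldots,X_n)$ have independent centered components, and let $A=(a_\bi)$ be a non-zero real tensor indexed by $\bi=(i_1,\ldots,i_d) \in \{1,\ldots,n\}^d$, with $\norm{A}_\HS^2 := \sum_\bi a_\bi^2$. Write $S(\bi)$ for the set of entries of $\bi$ and $k_j=k_j(\bi)$ for the multiplicity of $j$ in $\bi$. The recentered chaos with coefficients $A$ is
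\begin{equation}\label{eq:chaos}
f_{d,A}(X) := \sum_{\bi\colon a_\bi \ne 0} a_\bi M_\bi, \qquad M_\bi := \prod_{j \in S(\bi)}\big(X_j^{k_j}-\EW[X_j^{k_j}]\big).
\end{equation}
Let $A_k$ be the tensor obtained from $A$ by keeping the entries with $\max_j k_j(\bi)=k$ and setting the others to zero, and let $k^\ast$ be the largest $k$ with $A_k \ne 0$. The case $k^\ast=1$ is that of the multilinear chaos $\sum_\bi a_\bi X_{i_1}\cdots X_{i_d}$.

\begin{proposition}\label{prop:chaos}
Let $\alpha>2k^\ast$ and $b>0$, and suppose that the independent centered variables $X_1,\ldots,X_n$ satisfy
\begin{equation}\label{eq:momass}
\EW[|X_j|^q] \le b^q\frac{\alpha}{\alpha-q} \qquad (0<q<\alpha).
\end{equation}
Then, for $2 \le p<\alpha/k^\ast$,
\begin{equation}\label{eq:chaosmom}
\begin{split}
\norm{f_{d,A}(X)}_{L^p} &\le C_{d,\alpha}\, b^d\sum_{k=1}^{k^\ast}\norm{A_k}_\HS\Big(\frac{\alpha}{\alpha-kp}\Big)^{(d-k+1)/p}\\
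&\le C_{d,\alpha}\, b^d\norm{A}_\HS\Big(\frac{\alpha}{\alpha-k^\ast p}\Big)^{(d-k^\ast+1)/p}.
\end{split}
\end{equation}
Moreover, for $t \ge C_{d,\alpha}b^d\max_k\norm{A_k}_\HS$,
\begin{equation}\label{eq:chaostail}
\PP(|f_{d,A}(X)| \ge t) \le C_{d,\alpha}\max_{k\colon A_k \ne 0}\log^{d-k+1}\Big(\frac{t}{b^d\norm{A_k}_\HS}\Big)\Big(\frac{b^d\norm{A_k}_\HS}{t}\Big)^{\alpha/k}.
\end{equation}
\end{proposition}

By \eqref{eq:pareto}, condition \eqref{eq:momass} follows from the assumption made in \cite{BS23}, namely
\begin{equation}\label{eq:tailass}
\PP(|X_j| \ge t) \le (b/t)^\alpha \qquad (t \ge b,\ j=1,\ldots,n).
\end{equation}
The restriction $\alpha>2k^\ast$ is present there as well. Thus Proposition \ref{prop:chaos} contains \cite[Proposition 7]{BS23} and, for $k^\ast=1$, \cite[Proposition 6]{BS23}. (The regrouped formula defining $f_{d,A}$ for Proposition 7 there counts monomials with repeated exponents several times. This amounts to multiplying each $a_\bi$ by a number between $1$ and $d!$, which only affects $C_{d,\alpha}$.)

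The proof rests on a substitute for orthogonality in $L^p$. We write $\EW_j$ for integration with respect to $X_j$ alone. For $S \subset \{1,\ldots,n\}$, we call an integrable function $h$ of $(X_j)_{j \in S}$ \emph{$S$-centered} if $\EW_j h=0$ for all $j \in S$. For instance, $M_\bi$ is $S(\bi)$-centered.

\begin{lemma}\label{lem:orth}
Let $X_1,\ldots,X_n$ be independent and $p \ge 2$. If $h_S \in L^p$ is $S$-centered for each $S \subset \{1,\ldots,n\}$, then
\[
\Big\lVert\sum_S h_S\Big\rVert_{L^p}^2 \le \sum_S p^{2|S|}\norm{h_S}_{L^p}^2.
\]
\end{lemma}

\begin{proof}
Let $Z$ be the sum of some of the $h_S$, and fix $j$. Then $U := \EW_j Z$ collects the terms with $j \notin S$, and $V := Z-U$ collects those with $j \in S$. By Taylor's formula,
\[
|Z|^p \le |U|^p + p|U|^{p-2}UV + \frac{p^2}{2}\big(|U|^{p-2}+|Z|^{p-2}\big)V^2.
\]
The middle term has mean zero, as $\EW_jV=0$. Hence H\"older's inequality and the bound $\norm{U}_{L^p} \le \norm{Z}_{L^p}$ give $\norm{Z}_{L^p}^p \le \norm{Z}_{L^p}^{p-2}(\norm{U}_{L^p}^2+p^2\norm{V}_{L^p}^2)$, that is,
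\begin{equation}\label{eq:split}
\norm{Z}_{L^p}^2 \le \norm{U}_{L^p}^2+p^2\norm{V}_{L^p}^2.
\end{equation}
Split the full sum in this way with $j=1$, split both parts with $j=2$, and so on. After $n$ steps each $h_S$ stands alone, with one factor $p^2$ for every $j \in S$.
\end{proof}

Inequality \eqref{eq:split} is known with the optimal constant $p-1$ in place of $p^2$, see Rio \cite[Proposition 2.1]{Rio09} and Ricard and Xu \cite{RX16}. Second-order expansions of $|x|^p$ are also classical in this context, cf.\ \cite{DFJ68}. The optimal constant is obtained through a differential inequality or from the sharp convexity inequalities for $L^p$. Above, we bound the remainder in terms of $\norm{Z}_{L^p}$ itself, so that one division suffices.

\begin{proof}[Proof of Proposition \ref{prop:chaos}]
By scaling, let $b=1$. Apply Lemma \ref{lem:orth} to the sums $h_S := \sum_{S(\bi)=S}a_\bi M_\bi$. Each of them has at most $d^d$ terms, and $h_S=0$ for $|S|>d$. The triangle and Cauchy--Schwarz inequalities therefore give
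\begin{equation}\label{eq:transfer}
\Big\lVert\sum_\bi a_\bi M_\bi\Big\rVert_{L^p} \le (p\sqrt{d})^d\,\norm{A}_\HS\max_{\bi\colon a_\bi \ne 0}\norm{M_\bi}_{L^p}.
\end{equation}
A product $M_\bi$ belonging to $A_k$ has at most $d-k+1$ factors. These are independent, and by \eqref{eq:momass} each has $L^p$ norm at most $2(\alpha/(\alpha-kp))^{1/p}$. So \eqref{eq:transfer}, applied to $A_k$, yields
\begin{equation}\label{eq:piece}
\norm{f_{d,A_k}(X)}_{L^p} \le (2\alpha\sqrt{d})^d\norm{A_k}_\HS\Big(\frac{\alpha}{\alpha-kp}\Big)^{(d-k+1)/p} \qquad (2 \le p<\alpha/k).
\end{equation}
Summing over $k$ proves the first line of \eqref{eq:chaosmom}. The second line follows because $\alpha/(\alpha-kp) \le d$ whenever $k<k^\ast$ and $p<\alpha/k^\ast$.

For \eqref{eq:chaostail}, let $A_k \ne 0$ and put $u := t/\norm{A_k}_\HS$ and $p := \alpha/k-1/\log u$. Then $2 \le p<\alpha/k$ once $u \ge C_{d,\alpha}$, and $u^{-p}=\eul u^{-\alpha/k}$. Chebyshev's inequality and \eqref{eq:piece} give
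\[
\PP(|f_{d,A_k}(X)| \ge t/d) \le C_{d,\alpha}\,u^{-\alpha/k}\log^{d-k+1}u,
\]
and a union bound over $k$ finishes the proof.
\end{proof}

\subsection{Discussion and open questions}

Inequality \eqref{eq:transfer} uses nothing about the $M_\bi$ except that they are $S(\bi)$-centered and lie in $L^p$. We may therefore truncate them and use a different exponent for each part, as in the proof of the Marcinkiewicz interpolation theorem. Under the tail assumption of \cite{BS23}, this improves \eqref{eq:chaostail}.

\begin{proposition}\label{prop:sharp}
Let $\alpha>2k^\ast$, and let the independent centered variables $X_1,\ldots,X_n$ satisfy \eqref{eq:tailass}. Then, for $t \ge C_{d,\alpha}b^d\max_k\norm{A_k}_\HS$, inequality \eqref{eq:chaostail} holds with the exponent $d-k+1$ of the logarithm replaced by $\lfloor d/k\rfloor-1$. For multilinear chaos, the resulting exponent $d-1$ cannot be lowered.
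\end{proposition}

\begin{proof}
By scaling and a union bound, we may assume $b=1$, $A=A_k$ and $\norm{A}_\HS=1$. Put $\gamma := \alpha/k>2$, $m := \lfloor d/k\rfloor$ and $\ell(u) := (1+\max(0,\log u))^{m-1}$. It suffices to show that $\PP(|f_{d,A}(X)| \ge t) \le C_{d,\alpha}t^{-\gamma}\ell(t)$ for $t \ge 1$.

We first consider a single product $M_\bi$ with $a_\bi \ne 0$. Since $\EW[|X_j|^{k_j}] \le 2$, we have $|M_\bi| \le \prod_{j \in S(\bi)}(|X_j|^{k_j}+2)$. By \eqref{eq:tailass}, the variable $(3^{-d}|M_\bi|)^\gamma$ is thus stochastically dominated by $\exp(\sum_j k_j\xi_j/k)$, where the $\xi_j$ are independent standard exponential variables. At most $m$ of the $k_j$ equal $k$, and $\EW[\exp(k_j\xi_j/k)] \le k$ for the others. Hence it is also dominated by $\eul^GW$, where $G$ is a sum of $m$ independent standard exponential variables and $W \ge 1$ is independent of $G$ with $\EW[W] \le d^d$. Now
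\begin{equation}\label{eq:gamma}
\PP(\eul^G>v) = \frac{1}{v}\sum_{l=0}^{m-1}\frac{\log^l v}{l!} \le \frac{\ell(v)}{v} \qquad (v \ge 1),
\end{equation}
and the bound $\ell(v)/v$ is trivial for $v<1$. Conditioning on $W$, we obtain
\begin{equation}\label{eq:monomial}
\PP(|M_\bi|>u) \le C_{d,\alpha}\,u^{-\gamma}\ell(u) \qquad (u>0).
\end{equation}

The operator $\pi_\bi := \prod_{j \in S(\bi)}(\mathrm{Id}-\EW_j)$ fixes $M_\bi$ and has norm at most $2^d$ on every $L^p$, $p \ge 1$. Both terms in
\[
M_\bi = \pi_\bi\big(M_\bi\ind_{\{|M_\bi| \le t\}}\big)+\pi_\bi\big(M_\bi\ind_{\{|M_\bi|>t\}}\big)
\]
are $S(\bi)$-centered. Apply Chebyshev's inequality and \eqref{eq:transfer} to the two resulting sums, with $p=\gamma+1$ and $p=2$, respectively. Up to a factor $C_{d,\alpha}$, this bounds $\PP(|f_{d,A}(X)| \ge t)$ by
\[
t^{-\gamma-1}\max_{\bi\colon a_\bi \ne 0}\EW\big[|M_\bi|^{\gamma+1}\ind_{\{|M_\bi| \le t\}}\big]+t^{-2}\max_{\bi\colon a_\bi \ne 0}\EW\big[M_\bi^2\ind_{\{|M_\bi|>t\}}\big].
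\]
By \eqref{eq:monomial} and integration of the tails, this expression is at most
\[
C_{d,\alpha}\Big(t^{-\gamma-1}\int_0^t\ell(u)\,\dif u+t^{-\gamma}\ell(t)+t^{-\gamma}\int_1^\infty v^{1-\gamma}\ell(tv)\,\dif v\Big) \le C_{d,\alpha}\,t^{-\gamma}\ell(t),
\]
because $\ell$ is non-decreasing, $\ell(tv) \le \ell(t)\ell(v)$ and $\gamma>2$.

Finally, let the $X_j$ be symmetric with $|X_j| \sim \operatorname{Par}(\alpha,1)$. The identity in \eqref{eq:gamma} with $m=d$ gives $\PP(|X_1\cdots X_d| \ge t) \ge t^{-\alpha}(\alpha\log t)^{d-1}/(d-1)!$ for $t \ge 1$, which proves the last assertion.
\end{proof}

For $d=1$, Proposition \ref{prop:sharp} gives a bound without logarithm, which can also be derived from the classical Fuk--Nagaev inequalities, cf.\ \cite{Nag79}. Already in this case, \eqref{eq:tailass} cannot be weakened to \eqref{eq:momass}: the variable from Proposition \ref{prop:example}, multiplied by an independent random sign, satisfies \eqref{eq:momass} for a suitable $b$ and attains the order of \eqref{eq:logtail} along a sequence.

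All bounds in this section depend on the coefficients only through Hilbert--Schmidt norms. The question raised in \cite{BS23} of finding heavy-tailed Hanson--Wright inequalities which involve several norms of $A$ is not addressed by our arguments.

\end{document}
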